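\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alt}{{\sf alt}}
\newcommand{\KL}{D_{\sf KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf\Large Efficient Best Arm Identification Beyond Exponential Families:\\ The Limits of Per-Arm Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard efficient algorithms for fixed-confidence best arm identification (BAI) compress the rewards of each arm, separately, into a few numbers. This paper determines when this architecture can be asymptotically optimal, for smooth families of densities whose log-likelihood is concave in the mean. Suppose that each arm has $m$ real registers, updated from its own rewards by a fixed finite formula. The decisions may be arbitrary functions of the current registers and of all past actions. We prove that optimality forces the reward family to be, locally, a curved exponential family of order at most $m$. For analytic families given by a formula, this condition is necessary and sufficient. For logistic rewards, no finite number of registers is enough. We also find the exact sample complexity of stopping rules that read finitely many estimators, such as the sample mean and the maximum likelihood estimate, and are valid under every sampling rule. It can exceed the optimum by an arbitrarily large factor. Finally, we show that the obstruction disappears when the registers of different arms are updated jointly. We give an algorithm with six registers per arm that is asymptotically optimal for every family in the class. It takes constant time per arm in each round and never evaluates a divergence or solves an optimization problem.
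\end{abstract}

\section{Introduction}

In fixed-confidence BAI, a learner samples $K$ arms sequentially and must name the arm with the largest mean, with error probability at most $\delta$. As $\delta\to0$, an instance $\nu$ requires $(1+o(1))\log(1/\delta)/\Gamma(\nu)$ samples, where $\Gamma(\nu)$ is the value of a max-min problem \cite{GK}. In a single-parameter exponential family (SPEF), one running sum per arm carries all the information, and this makes cheap optimal algorithms possible. Mukherjee and Tajer \cite{MT} set the goal of being both efficient and optimal in \emph{general} families parameterized by their means. Their transportation cost balancing (TCB) algorithm keeps the same architecture, representing each arm by its sample mean and its maximum likelihood estimate (MLE). We show that this architecture is tied to exponential families, and that a different one attains the goal.

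\paragraph{Optimal versus $\beta$-optimal.} For SPEFs the question is settled. Track-and-Stop \cite{GK} is optimal but repeatedly solves the max-min problem. Top-two algorithms \cite{Russo,Jourdan} are cheaper, but are optimal only among algorithms that give a prescribed fraction $\beta$ of the samples to the best arm. TCB was designed to remove $\beta$. Bandyopadhyay, Juneja and Agrawal \cite{BJA} observed that its allocation can be suboptimal, and they gave an optimal top-two algorithm for SPEFs. Qin and You \cite{QY} prove optimality of another top-two rule for Gaussian rewards. Our negative results concern the information that an algorithm retains, so a better allocation cannot overcome them.

\paragraph{Exponential versus General Families.} Outside SPEFs, the optimal sample complexity is understood in great generality; see \cite{AJG} and the recent work of Degenne and Serr\'e \cite{DS}. The non-parametric algorithms of \cite{AJG,Jourdan} keep the whole empirical distribution of each arm. The closest work on compressing it is by Honda and Takemura \cite{HT}. They give a regret-minimizing policy for bounded rewards that uses $m$ empirical moments, and they ask whether its guarantee is the best possible among policies that see only those moments. We prove converses of this kind for parametric BAI. In estimation, Kester and Kallenberg \cite{KK} linked the attainability of optimal large deviation rates to exponential convexity of the family. Proposition~\ref{prop:plugin} below reflects the same phenomenon.

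\paragraph{Exact versus Asymptotic Sufficiency.} The Pitman--Koopman--Darmois theorem \cite{Darmois,Koopman,Pitman} says that only exponential families have smooth sufficient statistics of fixed dimension. It does not answer our question. Optimality in BAI requires only that the leading term of an error exponent be preserved, and for a given pair of hypotheses a single bit does that. Moreover, a bandit algorithm inspects its statistics after every pull, can store information in its choice of actions, and can tune its statistics to $\delta$.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{Register complexity} (Theorem~\ref{th:registers}, the main result). An optimal algorithm with $m$ separately updated registers per arm exists only if the family is locally a curved exponential family of order at most $m$. Nothing is assumed about the form of the sampling or stopping rule. A matching converse holds for analytic families given by a formula.
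\item \emph{The exact cost of using estimators} (Theorem~\ref{th:estimators}). The MLE generally cannot be updated from a few registers, so it needs a separate analysis. We find the optimal sample complexity of stopping rules that read a fixed list of estimators and are valid under every sampling rule. We also show that the $\delta$-PAC guarantee stated in \cite[Theorem~1]{MT} fails outside SPEFs (Proposition~\ref{prop:plugin}).
\item \emph{An efficient optimal algorithm} (Theorems~\ref{th:pac} and~\ref{th:opt}). Online cost balancing (OCB) is $\delta$-PAC and asymptotically optimal with $O(K)$ registers and $O(K)$ operations per round.
\end{enumerate}

\paragraph{Methodology.} A map from $m+1$ rewards to $m$ registers is constant along curves. If the map is given by a fixed formula, these curves are regular on a ball whose size does not depend on the constants in the formula. Some log-likelihood ratio varies along them, and the actions can reveal only a quantized version of that variation. The rectangle property of communication protocols \cite{KN} then gives a loss of information proportional to $\log(1/\delta)$.

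OCB avoids this loss by learning, for each pair of arms, the parameter values at which their likelihoods must be evaluated. It combines the game formulation of \cite{DKM}, the predictable likelihood ratios of \cite{RS}, the use of regret bounds to obtain confidence statements \cite{APS}, and two standard online learners \cite{Z,HM}.

\section{BAI Model and Assumptions}

\paragraph{Stochastic Model.} Let $\Omega\subseteq\R$ be an open interval, and let $\Theta=[\theta_-,\theta_+]$ have length $|\Theta|>0$. For $\theta$ in an open interval containing $\Theta$, let $\P_\theta$ be a law on $\Omega$ with mean $\theta$ and Lebesgue density $e^{\ell(x,\theta)}$. Write $\ell_\theta\triangleq\ell(\cdot,\theta)$. We assume the following.
\begin{enumerate}
\item The function $\ell$ is finite and twice continuously differentiable.
\item We have $\partial_\theta^2\ell<0$.
\item With $G(x)\triangleq\max_{\theta\in\Theta}|\partial_\theta\ell(x,\theta)|$, we have $\sup_{\theta\in\Theta}\E_\theta[|X|^3+G(X)^3]<\infty$.
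\end{enumerate}
Compactness, concavity and third moments follow \cite{MT}, although our moment bounds are uniform in $\theta$ and our curvature need not be. Continuity of the rewards and smoothness in $x$ are not used in the analysis of OCB.

Let $d(\mu\|\theta)\triangleq\KL(\P_\mu\|\P_\theta)$. Since $|\ell_\mu-\ell_\theta|\le|\Theta|G$, the function $d$ is continuous on $\Theta^2$. Let $\bar d$ be its maximum. As a function of $\theta$, it is differentiable and strictly convex, and it vanishes only at $\mu$.

The \emph{order} of the family on an interval $J\subseteq\Theta$ is the dimension, modulo constant functions, of the span of $\{\ell_\theta-\ell_{\theta'}:\theta,\theta'\in J\}$. The order is at most $m$ exactly when the family has the curved exponential form
\[
\ell(x,\theta)=\ell_0(x)+\ip{\eta(\theta)}{f(x)}-\eta_0(\theta),\qquad\theta\in J,
\]
for some $f:\Omega\to\R^m$. Let $m^\star\le\infty$ be the order on $\Theta$, so that SPEFs are the families with $m^\star=1$. The \emph{local order} at $\mu$ is the smallest order on a neighborhood of $\mu$ in $\Theta$. If $\ell$ is real analytic in $\theta$, every local order equals $m^\star$, because linear dependence is expressed by the vanishing of determinants that are analytic in the parameters.

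\paragraph{Bandit Model.} An instance is a vector $\nu=(\mu_1,\dots,\mu_K)\in\Theta^K$, $K\ge2$, with a unique best arm $a^\star$. The $n$th pull of arm $i$ returns $X_{i,n}\sim\P_{\mu_i}$, and these variables are independent. With $\Delta^K$ the probability simplex, define
\begin{gather}
\alt(a)\triangleq\{\lambda\in\Theta^K:\lambda_a\le\max_{j\ne a}\lambda_j\},\nonumber\\
\Gamma(\nu,w)\triangleq\inf_{\lambda\in\alt(a^\star)}\sum_iw_i\,d(\mu_i\|\lambda_i),\qquad
\Gamma(\nu)\triangleq\max_{w\in\Delta^K}\Gamma(\nu,w).\label{eq:Gamma}
\end{gather}

\paragraph{Sequential Decisions.} In round $t$ the learner pulls $A_t$ and observes $X_t$. Let $T_t(i)$ count the pulls of arm $i$ up to time $t$, let $\tau$ be the stopping time, and put $L\triangleq\log(1/\delta)$. An algorithm, indexed by $\delta$, is \emph{$\delta$-PAC} if on every instance it stops and outputs $a^\star$ with probability at least $1-\delta$.

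Instances whose best arm is not $a$ are dense in $\alt(a)$, and the probability of an event involving finitely many rewards is continuous in the means. Hence a $\delta$-PAC algorithm outputs $a$ with probability at most $\delta$ under every $\lambda\in\alt(a)$, including those with ties. The change of measure inequality of \cite{KCG} gives
\begin{equation}\label{eq:kcg}
\sum_i\E_\nu[T_\tau(i)]\,d(\mu_i\|\lambda_i)\ge(1-\delta)L-\log2\qquad\text{for all }\lambda\in\alt(a^\star),
\end{equation}
so $\liminf_{\delta\to0}\E_\nu[\tau]/L\ge1/\Gamma(\nu)$. The algorithm is \emph{optimal at $\nu$} if $\E_\nu[\tau]/L\to1/\Gamma(\nu)$.

\paragraph{Decoupled Algorithms.} A real number can encode an entire sample in its digits, so counting registers is meaningful only if the updates are restricted. We call a map \emph{tame} if it is definable in a fixed o-minimal expansion of the real field \cite{vdD}. By \cite{DMM}, this can be taken to include every fixed finite formula built from arithmetic, comparisons, $\exp$, $\log$, analytic functions restricted to compact boxes, and exact optimization or root finding in finitely many variables.

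\begin{definition}[Decoupled algorithm]\label{def:dec}
An $m$-register decoupled algorithm has a tame map $\Phi:\R^p\times\R^m\times\Omega\to\R^m$ and a finite alphabet size $B$, neither depending on $\delta$, and a random seed $U$. After $n$ pulls, the registers of arm $i$ hold
\[
s_{i,n}=\Phi(c_{i,n},s_{i,n-1},X_{i,n}),
\]
where $s_{i,0}$ and $c_{i,n}$ are arbitrary measurable functions of $(i,n,\delta,U)$. In each round the algorithm writes a message in $[B]$. The message is an arbitrary measurable function of $\delta$, $U$, all earlier messages, and the current registers of all arms. It specifies which arm to pull, or which arm to output upon stopping.
\end{definition}

The counts are determined by the messages and need no registers. For SPEFs, Track-and-Stop with D-tracking, TCB and the top-two algorithms cited above are decoupled with $m=1$. The definition also covers algorithms based on moments, histograms with a fixed number of bins, or stochastic gradient estimates computed arm by arm.

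\paragraph{Estimator-based Stopping Rules.} Let $\mathcal S\subseteq\R^m$ be an open box and let $\psi:\Omega\times\mathcal S\to\R^m$ be $C^1$. Suppose that $\psi_k$ depends on $s$ only through $s_1,\dots,s_k$, and that $\partial\psi_k/\partial s_k<0$. The \emph{summary} $S_n$ of $n$ rewards is the root of
\[
\sum_{l\le n}\psi(X_l,s)=0,
\]
which is unique if it exists. If there is no root, $S_n$ is the raw sample. Examples are any finite list of empirical averages, the MLE, and empirical central moments.

For compact $V\subset\mathcal S$, put $H_V(x)\triangleq\sup_{s\in V}(|\psi(x,s)|+\|\partial_s\psi(x,s)\|)$. The summary is \emph{regular at $\mu$} if there is $s_\mu\in\mathcal S$ such that $\psi^\mu\triangleq\psi(\cdot,s_\mu)$ has mean zero under $\P_\mu$, its components are linearly independent, and $\E_\mu H_V<\infty$ for some ball $V$ around $s_\mu$.

\begin{definition}[Sound rule]
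An $S$-based stopping rule is a measurable function $\varphi_\delta$ of the counts and the $K$ summaries, with values in $\{0\}\cup[K]$. The learner stops when it first becomes nonzero and outputs its value. The rule is \emph{sound} if, on every instance and under every arm selection rule, the probability that $\varphi_\delta$ ever takes a value outside $\{0,a^\star\}$ is at most $\delta$.
\end{definition}

The correctness proofs in \cite{GK,Jourdan} establish soundness, and it is the property that \cite[Appendix~A]{MT} sets out to prove.

\section{Online Cost Balancing Algorithm}\label{sec:alg}

Let $\bar\mu_t(i)$ be the sample mean of arm $i$ projected on $\Theta$, with the value $\theta_-$ before the first pull. The \emph{leader} $a_t$ is the smallest index maximizing $\bar\mu_{t-1}$. The other arms are \emph{challengers}.

\paragraph{State.} For each challenger $j$, OCB keeps an evidence total $E_j$ and a point $(x_j,y_j)$ in the triangle
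\[
\mathcal T\triangleq\{(x,y)\in\Theta^2:x\le y\}.
\]
This point is a guess for the means of the leader and of arm $j$ under which the leader does not beat $j$. OCB also keeps a benchmark $\bar E$ and a score $R_i$ for each arm.

\paragraph{Arm Selection and Updates.} With $\gamma_t\triangleq t^{-1/10}$, round $t$ proceeds as follows.
\begin{enumerate}
\item If $t=1$ or $a_t\ne a_{t-1}$, \emph{reset}: set all $E_j$, $\bar E$ and $R_i$ to $0$, and all $(x_j,y_j)$ to $(\theta_-,\theta_-)$.
\item Form the probability vectors $q_t(j)\propto(\bar E-E_j)_+$ on challengers and $p_t(i)\propto(R_i)_+$ on arms. Each is uniform if all its weights vanish. Draw $A_t$ from $w_t\triangleq(1-\gamma_t)p_t+\gamma_t/K$ and observe $X_t$.
\item For each challenger $j$, let $\lambda^j_t$ be $\bar\mu_{t-1}$ with coordinates $(a_t,j)$ replaced by $(x_j,y_j)$. Add
\[
Y_t(j)\triangleq\ell\big(X_t,\bar\mu_{t-1}(A_t)\big)-\ell\big(X_t,\lambda_t^j(A_t)\big)
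\]
to $E_j$. Replace $(x_j,y_j)$ by the Euclidean projection on $\mathcal T$ of
\[
(x_j,y_j)+t^{-1/2}\,\partial_\theta\ell\big(X_t,\lambda^j_t(A_t)\big)\,\big(\one\{A_t=a_t\},\one\{A_t=j\}\big).
\]
\item Let $Z_t\triangleq\ip{q_t}{Y_t}$ and $\hat g_t(i)\triangleq Z_t\one\{A_t=i\}/w_t(i)$. Add $Z_t$ to $\bar E$, and add $\hat g_t(i)-\ip{p_t}{\hat g_t}$ to each $R_i$.
\end{enumerate}
Thus $q_t$ favors the challengers whose evidence lags, and $p_t$ favors the arms that have produced evidence against them.

\paragraph{Stopping Rule.} OCB stops after round $t$ and outputs $a_t$ if
\begin{equation}\label{eq:stop}
\min_{j\ne a_t}E_j\ge\log\frac{t(t+1)}\delta+C_t,\qquad C_t\triangleq|\Theta|^2\sqrt t+\frac12\sum_{s\le t}\frac{G(X_s)^2}{\sqrt s}.
\end{equation}

\paragraph{Complexity.} To project on $\mathcal T$, average the two coordinates if they are out of order and then clip them to $\Theta$. By concavity, $G(x)$ is the larger of $|\partial_\theta\ell(x,\theta_\pm)|$. A round therefore takes $O(K)$ arithmetic operations and evaluations of $\ell$ and $\partial_\theta\ell$. Each arm needs six registers: its count, its reward sum, $x_j$, $y_j$, $E_j$ and $R_j$. There are $O(1)$ further registers.

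\section{Fundamental Limits and Performance Guarantees}

The lower bounds use \emph{slippage instances}, in which all suboptimal arms have the same mean.

\begin{lemma}[Crossing points]\label{lem:cross}
Let $\nu$ have one arm of mean $\mu$ and $K-1$ arms of mean $\mu'<\mu$. Its \emph{crossing point} $z$ is the unique root in $(\mu',\mu)$ of $(K-1)d(\mu\|z)=d(\mu'\|z)$. For $j\ne a^\star$, let $\lambda^j$ be $\nu$ with coordinates $a^\star$ and $j$ replaced by $z$. Then
\begin{equation}\label{eq:dual}
\frac1{K-1}\sum_{j\ne a^\star}d(\mu_i\|\lambda^j_i)=d(\mu\|z)=\Gamma(\nu)\qquad\text{for every arm }i.
\end{equation}
For each $\theta\in\Theta$, the crossing points of the slippage instances with $\mu_1=\theta$ cover a punctured neighborhood of $\theta$ in $\Theta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

\begin{theorem}[Register complexity]\label{th:registers}
\leavevmode
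\begin{enumerate}
\item[(i)] Let $\nu^1,\dots,\nu^{m+1}$ be slippage instances in which arm $1$ has the same mean $\mu$. Suppose that their crossing points $z_r$ make the functions $\ell_\mu-\ell_{z_r}$ linearly independent modulo constants. For every $\delta$-PAC $m$-register decoupled algorithm there is $c>0$ such that, for all small $\delta$,
\[
\max_{r\le m+1}\ \Gamma(\nu^r)\,\E_{\nu^r}[\tau]\ge(1+c)\log(1/\delta).
\]
The constant depends on the algorithm only through $\Phi$ and $B$. Consequently, if the algorithm is optimal at every instance, the local order is at most $m$ at every point of $\Theta$.
\item[(ii)] If $m^\star<\infty$ and the functions $\ell_\theta$ are tame, some $\delta$-PAC $m^\star$-register decoupled algorithm is optimal at every instance.
\end{enumerate}
In particular, if $\ell$ is analytic in $\theta$ and tame in $x$, the least number of registers per arm that permits optimality is exactly $m^\star$.
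\end{theorem}
\begin{proof}See Appendix~\ref{app:registers} for (i) and Appendix~\ref{app:ach} for (ii).\end{proof}

The constant $c$ may be very small, since the algorithm can record a quantized copy of every reward in its messages. The theorem counts real registers with tame updates. It does not bound memory in bits, and it does not cover a number of registers that grows as $\delta\to0$.

For estimator-based stopping rules we can compute the loss exactly. Define
\begin{equation}\label{eq:dS}
d_S(\mu\|\theta)\triangleq-\inf_{\eta\in\R^m}\log\E_\theta\,e^{\ip\eta{\psi^\mu(X)}}.
\end{equation}
This is a mismatched divergence in the sense of \cite{UHMSV}. By the Donsker--Varadhan inequality,
\begin{equation}\label{eq:DV}
0\le d_S(\mu\|\theta)\le\KL(\Q\|\P_\theta)\qquad\text{whenever }\E_\Q\psi^\mu=0.
\end{equation}
In particular $d_S\le d$. Define $\Gamma_S(\nu,w)$ and $\Gamma_S(\nu)$ by \eqref{eq:Gamma} with $d_S$ in place of $d$.

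\begin{theorem}[Exact cost of using estimators]\label{th:estimators}
Let $S$ be an $m$-dimensional summary that is regular at every point of $\Theta$.
\begin{enumerate}
\item[(i)] Every $\delta$-PAC algorithm with a sound $S$-based stopping rule satisfies
\[
\liminf_{\delta\to0}\frac{\E_\nu[\tau]}{\log(1/\delta)}\ge\frac1{\Gamma_S(\nu)},
\]
even if its arm selection rule uses all the data.
\item[(ii)] Suppose that $\mu\mapsto s_\mu$ is continuous and injective, and that $\sup_{\theta\in\Theta}\E_\theta e^{uH_V}<\infty$ for all $u>0$ and all compact $V$. Then a single such algorithm has $\E_\nu[\tau]/L\to1/\Gamma_S(\nu)$ at every instance.
\item[(iii)] If $\Gamma_S(\nu)=\Gamma(\nu)$ at a slippage instance with crossing point $z$, then $\ell_{\mu_i}-\ell_z$ is an affine function of $\psi^{\mu_i}$ for every arm $i$. Hence $\Gamma_S=\Gamma$ everywhere forces all local orders to be at most $m$.
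\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:estimators}.\end{proof}

We next examine the stopping rule of \cite{MT} for $K=2$. Let $\hat\mu_t(i)$ be the MLE on $\Theta$, let $a$ be the arm with the larger projected sample mean, and let $j$ be the other arm. The rule stops and outputs $a$ when
\begin{equation}\label{eq:plugin}
\min_{(x,y)\in\mathcal T}\big\{T_t(a)\,d(\hat\mu_t(a)\|x)+T_t(j)\,d(\hat\mu_t(j)\|y)\big\}>\beta_t(\delta).
\end{equation}
Under the assumptions of \cite{MT}, with Fisher information bounded on $\Theta$, the threshold proposed there satisfies
\begin{equation}\label{eq:thr}
L-C\le\beta_t(\delta)\le L+\zeta t+C\log(t+1)
\end{equation}
for a constant $C$. The upper bound holds once both arms have been pulled, and $\zeta\to0$ with a tuning parameter $\varepsilon$. Theorem~1 of \cite{MT} asserts that this rule is $\delta$-PAC for every $\varepsilon>0$ and every arm selection rule.

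\begin{proposition}[Failure of the plug-in rule]\label{prop:plugin}
Let $\mu\ne\theta$ be interior points of $\Theta$. Let $\Q$ have a bounded density with respect to $\P_\mu$, and suppose that
\[
\E_\Q[\partial_\theta\ell(X,\mu)]=0,\qquad(\E_\Q X-\theta)(\mu-\theta)>0,\qquad\frac{\KL(\Q\|\P_\theta)}{d(\mu\|\theta)}<c<1.
\]
Then there are a two-armed instance and $\zeta>0$ with the following property. For every threshold satisfying \eqref{eq:thr} and all small $\delta$, some deterministic schedule makes the rule \eqref{eq:plugin} err with probability at least $\delta^c$. Such $\mu,\theta,\Q,c$ exist whenever $m^\star>1$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:plugin}.\end{proof}

OCB is not decoupled, because the registers of a challenger are updated with the rewards of two arms. It is therefore not subject to these limits.

\begin{theorem}[$\delta$-PAC]\label{th:pac}
Under Assumptions 1--3, OCB is $\delta$-PAC.
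\end{theorem}

\begin{theorem}[Achievable sample complexity]\label{th:opt}
Under Assumptions 1--3, at every instance OCB satisfies
\[
\lim_{\delta\to0}\frac{\E_\nu[\tau]}{\log(1/\delta)}=\frac1{\Gamma(\nu)}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:ocb} for both theorems.\end{proof}

\section{Examples}

\paragraph{No finite number of registers suffices.} Take the location family with density proportional to $e^{-(x-\theta)^2/2}/\cosh(x-\theta)$. It satisfies our assumptions and those of \cite{MT}. The derivative $\partial_x\ell_z=-(x-z)-\tanh(x-z)$ has a complex pole at $z+\mathrm i\pi/2$ that no other member of the family shares. Hence the functions $\ell_\mu-\ell_z$, $z\ne\mu$, are linearly independent modulo constants.

For $K=2$, symmetry puts the crossing point at $(\mu_1+\mu_2)/2$. By Theorem~\ref{th:registers}(i), for each $\mu_1$ an $m$-register decoupled algorithm is optimal for \emph{at most $m$ values} of $\mu_2$. The same argument applies to the logistic location family. OCB is optimal at all these instances.

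\paragraph{The cost of using estimators is unbounded.} Let $\Theta=[-1,1]$ and take the density proportional to $e^{-V_M(x-\theta)}$, where
\[
V_M(u)=u^2/2+M(|u|-1)_+^4,\qquad M\ge1.
\]
This family also satisfies both sets of assumptions. Let $S$ consist of the sample mean and the MLE, so that $\psi^\mu(x)=(x-\mu,V_M'(x-\mu))$. All hypotheses of Theorem~\ref{th:estimators} hold. Consider $\nu=(1/2,0)$, whose crossing point is $1/4$.

For either mean $\mu$, the uniform law $\Q$ on $[\mu-\frac12,\mu+\frac12]$ has $\E_\Q\psi^\mu=0$ and
\[
\KL(\Q\|\P_{1/4})\le\tfrac7{96}+\log\sqrt{2\pi}<1.
\]
Thus $\Gamma_S(\nu)\le1$ by \eqref{eq:DV}. On the other hand,
\[
\Gamma(\nu)=d(0\|\tfrac14)=\tfrac1{32}+M\,\E_0(|X-\tfrac14|-1)_+^4-M\,\E_0(|X|-1)_+^4.
\]
The last term is bounded in $M$ because $ue^{-u}\le1$. The middle term is at least a constant times $M$, because $\P_0([-1,-\frac78])$ is bounded away from zero.

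So, for large $M$ and as $\delta\to0$, every sound rule based on the sample mean and the MLE needs $\Omega(M)$ times as many samples as OCB. The same $\Q$ gives the exponent $c=O(1/M)$ in Proposition~\ref{prop:plugin}.

\section{Conclusions}

Compressing each arm separately into $m$ tame registers permits optimal BAI only in families that are locally curved exponential of order at most $m$. For sound stopping rules built on estimators, the loss is given exactly by $\Gamma_S$. When the log-likelihood is concave, joint updates restore optimality with a constant number of registers per arm. We have not determined the best constant in Theorem~\ref{th:registers}(i), or the register complexity of non-analytic families whose local and global orders differ. Our guarantees are asymptotic in $\delta$, and we make no claim about the performance of OCB at moderate confidence levels.

\appendix

\section{Preliminaries}\label{app:prelim}

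\begin{proof}[Proof of Lemma~\ref{lem:cross}]
On $[\mu',\mu]$, the function $d(\mu\|\cdot)$ strictly decreases to $0$ and $d(\mu'\|\cdot)$ strictly increases from $0$. So $z$ exists, is unique, and is continuous in $(\mu,\mu')$. The first equality in \eqref{eq:dual} follows from the definition of $z$. Averaging over the $\lambda^j$ gives $\Gamma(\nu)\le d(\mu\|z)$.

For the reverse inequality, choose $w$, equal on the suboptimal arms, such that $w_j\,\partial_zd(\mu'\|z)=-w_{a^\star}\partial_zd(\mu\|z)$. Call this positive number $g$. If $\lambda_j\ge\lambda_{a^\star}$, convexity gives
\[
w_{a^\star}d(\mu\|\lambda_{a^\star})+w_jd(\mu'\|\lambda_j)\ge d(\mu\|z)+g(\lambda_j-\lambda_{a^\star})\ge d(\mu\|z).
\]
Finally, consider the instances $(\theta,\theta',\dots,\theta')$ with $\theta'<\theta$ and $(\theta,\theta',\theta,\dots,\theta)$ with $\theta'>\theta$. Their crossing points are continuous in $\theta'$ and lie strictly between $\theta$ and $\theta'$. They therefore cover a punctured neighborhood of $\theta$.
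\end{proof}

\begin{lemma}[Exploration]\label{lem:explore}
Suppose that in each round $s$ every arm is drawn with conditional probability at least $\gamma_s/K$. Fix $r,\epsilon>0$. Suppose that each arm has an estimator satisfying
\begin{equation}\label{eq:tail}
\P(\text{the error exceeds $r$ at some sample size }n\ge N)=O(N^{-3/2}).
\end{equation}
Then the probability that some arm's error exceeds $r$ at some time $s\ge\lfloor\epsilon t\rfloor$ is summable in $t$. Averages of i.i.d.\ variables with finite third moment satisfy \eqref{eq:tail}.
\end{lemma}
\begin{proof}
By Azuma's inequality, all counts at time $\lfloor\epsilon t\rfloor$ are at least $ct^{9/10}$, except with probability at most $Ke^{-c't^{4/5}}$. Then \eqref{eq:tail} contributes $O(t^{-27/20})$. For averages, Doob's inequality for reverse martingales and the Marcinkiewicz--Zygmund inequality give $\E\sup_{n\ge N}|\bar X_n-\E X|^3=O(N^{-3/2})$.
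\end{proof}

\section{Proof of Theorem~\ref{th:registers}(i)}\label{app:registers}

Put $b\triangleq m+1$. For $x\in\Omega^b$ and $r\in[b]$, let
\[
\Lambda_r(x)\triangleq\sum_{k\le b}(\ell_\mu-\ell_{z_r})(x_k).
\]
The derivatives of the functions $\ell_\mu-\ell_{z_r}$ are linearly independent. So the gradients $\nabla\Lambda_1,\dots,\nabla\Lambda_b$ form a basis at some point of $\Omega^b$. Fix an open cube $D$ around this point, with compact closure in $\Omega^b$, and $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\max_r|\ip{\nabla\Lambda_r(x)}v|\ge2\kappa\qquad\text{for all }x\in D\text{ and all unit vectors }v.
\end{equation}
Let $F_\alpha:\Omega^b\to\R^m$ be the result of $b$ successive updates by $\Phi$. The parameter $\alpha\in\R^{m+bp}$ lists the initial registers and the $b$ constants. The map $(\alpha,x)\mapsto F_\alpha(x)$ is tame.

\subsection{Tame Updates Lose Information}

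We use three standard facts about o-minimal structures \cite[Chapters 3, 6 and 7]{vdD}.
\begin{enumerate}
\item[(O1)] Definable sets are Borel. A definable map on an open set is $C^1$ outside a relatively closed Lebesgue-null set.
\item[(O2)] Every definable family of nonempty sets has a definable selection.
\item[(O3)] In a definable family of subsets of $\R$, the number of connected components is uniformly bounded.
\end{enumerate}

\begin{lemma}\label{lem:tame}
There are $p_0,\epsilon_0>0$ and a Borel map $\alpha\mapsto r(\alpha)\in[b]$ such that, for all $\alpha$, all $N\ge1$ and all measurable $y_1,\dots,y_N:\R^m\to\R$,
\[
\P_\mu^{\otimes b}\Big(\min_{l\le N}\big|\Lambda_{r(\alpha)}(X)-y_l(F_\alpha(X))\big|>\epsilon_0/N\Big)\ge p_0.
\]
\end{lemma}
\begin{proof}
\emph{A vector field along the fibers.} Wherever $F_\alpha$ is differentiable, its derivative has a nontrivial kernel because $b>m$. By (O2), choose a unit vector $v_\alpha(x)$ in this kernel, definably in $(\alpha,x)$. Let $v_\alpha$ be a fixed unit vector elsewhere. For $A>0$, let $V_\alpha$ be the set of $x\in D$ near which $F_\alpha$ and $v_\alpha$ are $C^1$ and at which $|\partial_kv_{\alpha,l}(x)|\le A$ for all $k,l$.

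Consider the points near which $v_\alpha$ is $C^1$ and at which $\partial_kv_{\alpha,l}>A$. By (O3), they meet each line parallel to the $k$th axis in a number of intervals bounded independently of $\alpha$, $A$ and the line. Each interval has length at most $2/A$, since $|v_{\alpha,l}|\le1$. The same holds for $\partial_kv_{\alpha,l}<-A$. By Fubini's theorem and (O1), we can fix $A$ such that $\Leb(V_\alpha)\ge\Leb(D)/2$ for all $\alpha$.

\emph{A ball of uniform size.} Replace $V_\alpha$ by $\{x:x+[0,2\rho]e_1\subseteq V_\alpha\}$, and repeat this operation in the directions $e_2,\dots,e_b$. At each stage the sets form a definable family in $(\alpha,\rho)$. By (O3), each stage removes measure $O(\rho)$, uniformly in $\alpha$. For small $\rho$ the final set is nonempty. So $V_\alpha$ contains a cube of side $2\rho$, and hence a ball $B(x_\alpha,\rho)$. By (O2), $x_\alpha$ can be chosen definably.

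Let $r(\alpha)$ be the least index with $|\ip{\nabla\Lambda_r(x_\alpha)}{v_\alpha(x_\alpha)}|\ge2\kappa$. It exists by \eqref{eq:kappa} and is Borel in $\alpha$. The gradients are uniformly continuous on $D$, and $v_\alpha$ is $bA$-Lipschitz on the ball. After decreasing $\rho$ independently of $\alpha$, we therefore have $|\ip{\nabla\Lambda_{r(\alpha)}}{v_\alpha}|\ge\kappa$ throughout the ball.

\emph{Flowing along the fibers.} Let $\phi_u$ be the flow of $v_\alpha$. For $0\le u\le\rho/2$, it maps $B'\triangleq B(x_\alpha,\rho/2)$ injectively into $B(x_\alpha,\rho)$. Its Jacobian determinant is at least $e^{-bA\rho}$ by Liouville's formula. Along each trajectory, $F_\alpha$ is constant and $\Lambda_{r(\alpha)}$ is monotone with speed at least $\kappa$.

Set $\epsilon_0\triangleq\kappa\rho/8$, and let $\mathcal A$ be the event in the statement. Each trajectory spends time at most $2\epsilon_0/\kappa=\rho/4$ outside $\mathcal A$. So, for some $u$, the flow $\phi_u$ maps at least half of $B'$ into $\mathcal A$. This gives $\Leb(\mathcal A\cap D)\ge e^{-bA\rho}\Leb(B')/2$. The density of $\P_\mu^{\otimes b}$ is bounded below on $D$, which completes the proof.
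\end{proof}

\subsection{A Strict Change of Measure Inequality}

Split the rewards of arm $1$ into consecutive blocks $\mathbf X_1,\mathbf X_2,\dots$ of length $b$. Let $\alpha_k$ be the parameter for which $s_{1,kb}=F_{\alpha_k}(\mathbf X_k)$. Block $k$ is \emph{opened} if $T_\tau(1)>(k-1)b$. Put
\[
h(u)\triangleq e^{-u}-1+u\ge0,\qquad h_q\triangleq\min\{h(u):|u|\ge\epsilon_0B^{-q-1}\}>0.
\]

\begin{lemma}\label{lem:sdpi}
Consider a $\delta$-PAC decoupled algorithm and an instance $\nu$ with $\mu_1=\mu$ and $\E_\nu\tau<\infty$. Let $\lambda\in\alt(a^\star)$ have $\lambda_1=z_r$. For every integer $q\ge1$,
\begin{align*}
\sum_i\E_\nu[T_\tau(i)]\,d(\mu_i\|\lambda_i)\ge{}&(1-\delta)L-\log2-b\bar d\\
&+h_q\Big(p_0\sum_k\P_\nu\big(k\text{ opened},\ r(\alpha_k)=r\big)-\frac{\E_\nu\tau}q\Big)_+.
\end{align*}
\end{lemma}
\begin{proof}
\emph{The rectangle property.} Let $\Pi$ be the full string of messages. Let $\Pi_k$ be the substring written while the count of arm $1$ lies in $((k-1)b,kb]$. Let $W$ consist of $U$, all rewards of arms $2,\dots,K$, and the sequence $(s_{1,kb})_{k\ge0}$. By the Markov property, the blocks are independent given $W$. Block $k$ has the law $\P_\mu^{\otimes b}$ conditioned on $F_{\alpha_k}=s_{1,kb}$.

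Fix $W$ and a possible value of $\Pi$. This value determines the counts in every round. The requirement that a given message be written then constrains at most one block, namely the one containing the current count of arm $1$. So the event that $\Pi$ takes this value is a product over blocks, and the blocks remain independent given $\mathcal H\triangleq\sigma(W,\Pi)$.

Let $O_k$ consist of $U$, the rewards of the other arms, and $\mathbf X_1,\dots,\mathbf X_{k-1}$. It is independent of $\mathbf X_k$. It determines $\alpha_k$, whether block $k$ is opened, and the messages preceding $\Pi_k$. The constraint on an opened block $k$ is that it generate $\Pi_k$ from this history. Therefore
\[
\upsilon_k\triangleq-\log\E_\nu\big[e^{-\Lambda_r(\mathbf X_k)}\mid\mathcal H\big]
\]
is a measurable function of $(O_k,F_{\alpha_k}(\mathbf X_k),\Pi_k)$.

\emph{Change of measure.} Define
\[
Z\triangleq\sum_{k\text{ opened}}\Lambda_r(\mathbf X_k)+\sum_{i\ne1}\sum_{n\le T_\tau(i)}(\ell_{\mu_i}-\ell_{\lambda_i})(X_{i,n}),\qquad Y\triangleq-\log\E_\nu[e^{-Z}\mid\mathcal H].
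\]
By Wald's identity, $Z$ is integrable and $\E_\nu Z\le\sum_i\E_\nu[T_\tau(i)]d(\mu_i\|\lambda_i)+b\bar d$. For any set $\mathcal E$ of complete finite transcripts,
\[
\P_\lambda(\Pi\in\mathcal E)=\E_\nu[e^{-Z};\Pi\in\mathcal E]=\E_\nu[e^{-Y};\Pi\in\mathcal E].
\]
Since $\E_\nu e^{-Y}\le1$ and $Y\le\E_\nu[Z\mid\mathcal H]$, the variable $Y$ is integrable. Let $P\ge1-\delta$ be the $\P_\nu$-probability of outputting $a^\star$. Jensen's inequality on this event and on its complement gives
\begin{equation}\label{eq:EY}
\E_\nu Y\ge P\log(P/\delta)+(1-P)\log(1-P)\ge(1-\delta)L-\log2.
\end{equation}
By conditional independence, $Z-Y=\sum_{k\text{ opened}}(\Lambda_r(\mathbf X_k)-\upsilon_k)$. Also $\E_\nu[e^{-(\Lambda_r(\mathbf X_k)-\upsilon_k)}\mid\mathcal H]=1$. Hence
\begin{equation}\label{eq:gap}
\E_\nu Z-\E_\nu Y=\E_\nu\sum_{k\text{ opened}}h\big(\Lambda_r(\mathbf X_k)-\upsilon_k\big).
\end{equation}

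\emph{The size of the gap.} There are at most $N=B^{q+1}$ strings of length at most $q$. Given $O_k$, on the event $|\Pi_k|\le q$ the value $\upsilon_k$ is therefore one of $N$ fixed functions of $F_{\alpha_k}(\mathbf X_k)$. Lemma~\ref{lem:tame}, applied conditionally on $O_k$, gives
\[
\P_\nu\big(k\text{ opened},\ |\Lambda_r(\mathbf X_k)-\upsilon_k|>\epsilon_0/N\big)\ge p_0\,\P_\nu\big(k\text{ opened},\ r(\alpha_k)=r\big)-\P_\nu(|\Pi_k|>q).
\]
Since $\sum_k|\Pi_k|\le\tau$, we have $\sum_k\P_\nu(|\Pi_k|>q)\le\E_\nu[\tau]/q$. Sum over $k$ and combine with \eqref{eq:EY} and \eqref{eq:gap}. The positive part is allowed because \eqref{eq:gap} is nonnegative.
\end{proof}

\subsection{Completion of the Proof}

We may assume that $\Gamma(\nu^r)\E_{\nu^r}\tau\le2L$ for every $r$, since otherwise the claim holds with $c=1$.

We first show that arm $1$ is pulled often. Replacing its mean in $\nu^r$ by the largest of the other means gives an element of $\alt(a^\star)$. On $n$ rewards, this change has log-likelihood ratio at most $|\Theta|\sum_{l\le n}G(X_{1,l})$. Split according to whether this exceeds $L/2$. Markov's inequality gives
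\[
\P_{\nu^r}(T_\tau(1)\le n)\le\delta+\delta e^{L/2}+2n|\Theta|\,\E_\mu[G]/L.
\]
So there is $c_1>0$ such that, for small $\delta$ and under each $\nu^r$, each of the first $k_0\triangleq\lfloor c_1L\rfloor$ blocks is opened with probability at least $1-1/(2b)$.

Because the algorithm is decoupled, the sequence $(\alpha_k)$ has the same law under all the instances $\nu^r$. Choose $r$, depending on $\delta$, with $\sum_{k\le k_0}\P(r(\alpha_k)=r)\ge k_0/b$. Then
\[
\sum_k\P_{\nu^r}\big(k\text{ opened},\ r(\alpha_k)=r\big)\ge\frac{k_0}{2b}.
\]
At least one of the alternatives $\lambda^j$ of Lemma~\ref{lem:cross} moves arm $1$ to $z_r$. Apply Lemma~\ref{lem:sdpi} to it and \eqref{eq:kcg} to the others. Averaging and using \eqref{eq:dual}, we obtain
\[
\Gamma(\nu^r)\E_{\nu^r}\tau\ge L-O(1)+\frac{h_q}{K-1}\Big(\frac{p_0k_0}{2b}-\frac{2L}{q\,\Gamma(\nu^r)}\Big).
\]
Fix $q$, independently of $\delta$ and $r$, so large that the bracket is at least $p_0c_1L/(4b)$ for small $\delta$. This proves the inequality in (i).

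If the local order at $\mu$ exceeds $m$, Lemma~\ref{lem:cross} supplies $m+1$ instances satisfying the hypothesis. The algorithm cannot be optimal at all of them. \qed

\section{Proofs of Theorem~\ref{th:estimators} and Theorem~\ref{th:registers}(ii)}\label{app:estimators}

\subsection{Regular Summaries}

Fix $\mu$, a ball $V$ as in the definition of regularity, and $H\triangleq H_V$.

\paragraph{Consistency.} The expectations $\E_\mu\psi_k(X,s_\mu\pm h_ke_k)$ have strictly opposite signs for small $h_k>0$. Choose $h_m,h_{m-1},\dots,h_1$ in turn, so small that $(\E_\mu H+1)\sum_{l<k}h_l$ is less than half the absolute value of both expectations, for each $k$. Suppose that the empirical means of $H$ and of the $2m$ functions $\psi_k(\cdot,s_\mu\pm h_ke_k)$ are close enough to their expectations. The intermediate value theorem then gives, one coordinate at a time, a root whose $k$th coordinate is within $h_k$ of that of $s_\mu$.

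Hence $S_n\to s_\mu$ almost surely under $\P_\mu$. By the Borel--Cantelli lemma, there is a deterministic sequence $r_n\to0$ such that almost surely $|S_n-s_\mu|\le r_n$ for all large $n$.

\paragraph{Coercivity.} For $\eta\ne0$, the function $\ip\eta{\psi^\mu}$ is continuous, is not identically zero, and has mean zero. So it takes a positive value. Thus $\psi^\mu(\Omega)$ generates $\R^m$ as a convex cone, and so does $\psi^\mu(\mathcal Z)$ for some finite $\mathcal Z\subset\Omega$. If a compact interval $J$ contains $\mathcal Z$ in its interior, continuity gives $c>0$ with
\begin{equation}\label{eq:coercive}
\E_\theta\big[e^{\ip\eta{\psi^\mu}};X\in J\big]\ge ce^{c|\eta|}\qquad\text{for all }\eta\text{ and all }\theta\in\Theta.
\end{equation}
This bound persists when $s_\mu$ is slightly perturbed.

Take compact intervals $J_k\uparrow\Omega$ containing $J$, and let $\eta_k$ minimize $M_k(\eta)\triangleq\E_\theta[e^{\ip\eta{\psi^\mu}};X\in J_k]$. The law $\Q_k\propto e^{\ip{\eta_k}{\psi^\mu}}\one_{J_k}\P_\theta$ has $\E_{\Q_k}\psi^\mu=0$ and $\KL(\Q_k\|\P_\theta)=-\log M_k(\eta_k)$. The $\eta_k$ are bounded by \eqref{eq:coercive}. Fatou's lemma along a convergent subsequence gives
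\begin{equation}\label{eq:tilt}
\liminf_k\KL(\Q_k\|\P_\theta)\le d_S(\mu\|\theta).
\end{equation}

A stopping region may be any measurable set, so a large deviation principle for $S_n$ would not suffice. The next lemma compares the laws of $S_n$ on all sets.

\begin{lemma}\label{lem:density}
There are events $\mathcal G_n$, depending on the first $n$ rewards and holding for all large $n$ almost surely under $\P_\mu$, with the following property. For every $\theta\in\Theta$ and $\epsilon>0$, for all large $n$ and all Borel $R\subseteq\mathcal S$,
\[
\P_\theta(S_n\in R)\ge e^{-n(d_S(\mu\|\theta)+\epsilon)}\,\P_\mu(S_n\in R,\ \mathcal G_n).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: an adjustable block.} The derivatives of the components of $\psi^\mu$ are linearly independent. So the map $u\mapsto\sum_{k\le m}\psi^\mu(u_k)$ has a regular point in $\Omega^m$, and the images of its regular points cover a ball $B(y_0,\rho_0)$. Sums of $N$ such images cover $B(Ny_0,N\rho_0)$. Nonnegative integer combinations of $\psi^\mu(\mathcal Z)$ come within a fixed distance of every point, in particular of $-Ny_0$. For large $N$, we therefore find $b$ and $(u^0,v^0)\in\Omega^m\times\Omega^{b-m}$ such that
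\[
\Psi(u,v,s)\triangleq\sum_k\psi(u_k,s)+\sum_k\psi(v_k,s)
\]
vanishes at $(u^0,v^0,s_\mu)$ and $\partial_u\Psi$ is invertible there.

By the inverse function theorem, there are small cubes $D\ni u^0$ and $D'\ni v^0$, a ball $V'\subseteq V$ around $s_\mu$, and $\rho>0$ such that the following holds for all $(v,s)\in D'\times V'$. The map $\Psi(\cdot,v,s)$ is injective on $D$, its Jacobian determinant is bounded away from $0$ and $\infty$ in absolute value, and its image contains $B(0,\rho)$.

Suppose that a block of $b$ rewards equals $(u,v)\in D\times D'$, and fix all rewards except $u$. Consider the map $u\mapsto S_n$ on the set where $S_n\in V'$. It is $C^1$ by the implicit function theorem. It is injective, since equal values of $S_n$ force equal values of $\Psi(\cdot,v,S_n)$. By the triangular structure of $\psi$, the absolute value of its Jacobian determinant is
\begin{equation}\label{eq:jac}
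|\det\partial_u\Psi|\Big/\prod_{k\le m}\Big|\sum_{l\le n}\frac{\partial\psi_k}{\partial s_k}(X_l,S_n)\Big|.
\end{equation}
All terms of each inner sum are negative, and those from the block are bounded away from zero. So \eqref{eq:jac} is bounded above by a constant.

\emph{Step 2: an upper bound under $\P_\mu$.} Let $\mathcal G_n$ be the event that $|S_n-s_\mu|\le r_n$, that $\sum_{l\le n}H(X_l)\le n^2$, and that one of the $\lfloor n/b\rfloor$ consecutive blocks lies in $D\times D'$. Almost surely it holds for all large $n$. On $\mathcal G_n$, the quantity \eqref{eq:jac} is at least $cn^{-2m}$. Put $R_n\triangleq\{s\in R:|s-s_\mu|\le r_n\}$. A union bound over blocks and a change of variables give
\begin{equation}\label{eq:upper}
\P_\mu(S_n\in R,\ \mathcal G_n)\le Cn^{2m+1}\Leb(R_n).
\end{equation}

\emph{Step 3: a lower bound under $\P_\theta$.} Let $N\triangleq\lfloor hn\rfloor$ for a small $h>0$. Split the sample into an initial part, $N$ steering blocks, and a final block $(u,v)$.

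By \eqref{eq:tilt}, choose $\Q_k$ with $\KL(\Q_k\|\P_\theta)\le d_S(\mu\|\theta)+\epsilon/4$. Consider the event that the sum of $\psi(X_l,s)$ over the initial part has norm at most $\rho N/4$ whenever $|s-s_\mu|\le r_n$. Its probability under $\Q_k$ tends to one, since $\Q_k$ has compact support and $\E_{\Q_k}\psi^\mu=0$. By the law of large numbers for $\log(d\Q_k/d\P_\theta)$, its probability under $\P_\theta$ is at least $e^{-n(d_S(\mu\|\theta)+\epsilon/2)}$ for large $n$.

Fix $s\in R_n$, suppose that this event holds, and let $y$ be the sum over the initial part. Under $\P_\theta$, the law of the sum over one block dominates a constant multiple of Lebesgue measure on $B(0,\rho)$. Suppose that the running sum after $l-1$ steering blocks is within $\rho/4$ of $(1-\frac{l-1}N)y$. Then the next block brings it within $\rho/4$ of $(1-\frac lN)y$ with probability at least a constant $c_2>0$. So, with conditional probability at least $c_2^N$, the sum before the final block has norm at most $\rho/4$. If moreover $v\in D'$, some $u\in D$ cancels this sum. That is, $s$ lies in the image of $u\mapsto S_n$.

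Condition on all rewards except $u$, use the upper bound on \eqref{eq:jac}, and apply Fubini's theorem. This gives
\[
\P_\theta(S_n\in R)\ge c\int_{R_n}\P_\theta(v\in D',\ s\text{ lies in the image})\,ds\ge c'c_2^Ne^{-n(d_S(\mu\|\theta)+\epsilon/2)}\Leb(R_n).
\]
Choose $h$ with $c_2^h\ge e^{-\epsilon/4}$ and combine with \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:estimators}(i) and (iii)}

Suppose that $\liminf\E_\nu[\tau]/L<c<\infty$. By Markov's inequality, along a sequence $\delta\to0$ the algorithm outputs $a^\star$ by time $cL$ with probability at least some $p>0$. For arm $i$ and sample size $n$, let $\mathcal G_{i,n}$ be the event of Lemma~\ref{lem:density} if $n\ge\sqrt L$. Otherwise let it be the event $\sum_{l\le n}G(X_{i,l})\le L^{2/3}$. With probability tending to one, all these events hold simultaneously. So there is a deterministic count vector $\mathbf n=\mathbf n(\delta)$, with $\sum_in_i\le cL$, such that
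\[
\P_\nu\Big(\varphi_\delta(\mathbf n,S_{1,n_1},\dots,S_{K,n_K})=a^\star,\ \bigcap_i\mathcal G_{i,n_i}\Big)\ge\frac p2(cL+1)^{-K}.
\]
Pass to a subsequence along which $\mathbf n/L\to u$.

Fix $\lambda\in\alt(a^\star)$ and $\epsilon>0$. For arms with $n_i\ge\sqrt L$, apply Lemma~\ref{lem:density}. For the others, the likelihood ratio on $\mathcal G_{i,n_i}$ is at least $e^{-|\Theta|L^{2/3}}$. Inequalities between measures are preserved under products, so
\[
\P_\lambda\big(\varphi_\delta(\mathbf n,S_{1,n_1},\dots,S_{K,n_K})=a^\star\big)\ge\exp\Big(-\sum_in_i\,d_S(\mu_i\|\lambda_i)-\epsilon cL-o(L)\Big).
\]
The left side is at most $\delta$. This follows from soundness under a deterministic schedule reaching $\mathbf n$, extended to ties by continuity. Hence $\sum_iu_id_S(\mu_i\|\lambda_i)\ge1$ for every $\lambda\in\alt(a^\star)$. Since $\sum_iu_i\le c$, we get $c\,\Gamma_S(\nu)\ge1$. This proves (i).

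For (iii), a change of measure in \eqref{eq:dS} gives
\begin{equation}\label{eq:identity}
d(\mu\|\theta)-d_S(\mu\|\theta)=\min_\eta\log\E_\mu\exp\Big(\ip\eta{\psi^\mu}-\big[\ell_\mu-\ell_\theta-d(\mu\|\theta)\big]\Big).
\end{equation}
The minimum is attained by \eqref{eq:coercive} and Fatou's lemma. The exponent has mean zero. By Jensen's inequality, \eqref{eq:identity} vanishes exactly when $\ell_\mu-\ell_\theta$ is an affine function of $\psi^\mu$.

Let $w$ attain $\Gamma_S(\nu)=\Gamma(\nu)>0$. Every $w_i$ is positive, since some alternative differs from $\nu$ in arm $i$ alone. Average over the $\lambda^j$ and use \eqref{eq:dual} and $d_S\le d$. This shows that $d_S(\mu_i\|z)=d(\mu_i\|z)$ for every $i$. The last assertion of (iii) follows from Lemma~\ref{lem:cross}. \qed

\subsection{Proofs of Theorem~\ref{th:estimators}(ii) and Theorem~\ref{th:registers}(ii)}\label{app:ach}

We give one algorithm for both statements. Its analysis uses three properties, which are verified afterwards.
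\begin{enumerate}
\item[(P1)] The map $\mu\mapsto s_\mu$ is continuous and injective. The function $d_S$ is continuous, and it is positive off the diagonal.
\item[(P2)] For each $\mu$ and $\epsilon>0$ there is $r>0$ such that $\P_\theta(|S_n-s_\mu|\le r)\le e^{-n(d_S(\mu\|\theta)-\epsilon)}$ for all $n$ and $\theta$.
\item[(P3)] Under $\P_\mu$, the error $|S_n-s_\mu|$ satisfies \eqref{eq:tail} for every $r>0$.
\end{enumerate}

\paragraph{The algorithm.} Enumerate the closed rational boxes $\mathcal B_1,\mathcal B_2,\dots$ in $\mathcal S^K$; related countable constructions appear in \cite{DS}. Suppose that the counts $\mathbf n$ at time $t$ are positive. Stop and output $a$ if the summaries lie in a box $\mathcal B_k$ with
\[
\sup_{\lambda\in\alt(a)}\P_\lambda\big((S_{1,n_1},\dots,S_{K,n_K})\in\mathcal B_k\big)\le\frac{\delta\,2^{-k}}{K(t+1)^{K+2}}.
\]
If several arms qualify, take the first. A union bound over $a$, $k$ and $\mathbf n$ shows that this rule is sound.

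For arm selection, estimate each mean by a minimizer of $\mu\mapsto|s_\mu-S_n|$, arbitrarily if there is no root. Let $\tilde w_t$ maximize $\Gamma_S$ at the estimated instance, with all choices made measurably. Draw $A_t$ from $(1-\gamma_t)\tilde w_t+\gamma_t/K$.

Fix $\epsilon>0$, and a rational box around $(s_{\mu_1},\dots,s_{\mu_K})$ small enough for (P2). By (P1), (P3) and Lemma~\ref{lem:explore}, the following holds outside an event whose probability is summable in $t$. In all rounds $s\in(\epsilon t,t]$, the summaries lie in this box and $\Gamma_S(\nu,\tilde w_s)\ge\Gamma_S(\nu)-\epsilon$. By Azuma's inequality we may also require $T_t/t$ to be within $O(\epsilon)$ of the average of these $\tilde w_s$.

The function $\Gamma_S(\nu,\cdot)$ is concave and Lipschitz, so $\Gamma_S(\nu,T_t/t)\ge\Gamma_S(\nu)-O(\epsilon)$. By (P2), at these counts the box has probability at most $e^{-t(\Gamma_S(\nu)-O(\epsilon))}$ under every $\lambda\in\alt(a^\star)$. Thus $\tau\le t$ once $t$ is large and $t(\Gamma_S(\nu)-O(\epsilon))\ge L$. Summing the exceptional probabilities gives
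\[
\E_\nu\tau\le\frac L{\Gamma_S(\nu)-O(\epsilon)}+O_\epsilon(1).
\]
In particular $\tau<\infty$ almost surely, so the algorithm is $\delta$-PAC.

\paragraph{Verification for Theorem~\ref{th:estimators}(ii).} The moment assumption makes $\E_\theta e^{\ip\eta{\psi(X,s)}}$ continuous in $(\eta,s,\theta)$. By \eqref{eq:coercive} and compactness, the minimizers $\eta$ in \eqref{eq:dS} are bounded uniformly in $(\mu,\theta)$. Hence $d_S$ is continuous. If $d_S(\mu\|\theta)=0$, then $\eta=0$ is a minimizer and $\E_\theta\psi^\mu=0$. Uniqueness of the root gives $s_\theta=s_\mu$, so $\theta=\mu$. This proves (P1).

If $|S_n-s_\mu|\le r$, then $|\sum_l\psi^\mu(X_l)|\le r\sum_lH(X_l)$. For the minimizer $\eta$, Markov's inequality gives
\[
\P_\theta(|S_n-s_\mu|\le r)\le\big(\E_\theta e^{\ip\eta{\psi^\mu}+r|\eta|H}\big)^n\le\big(e^{-d_S(\mu\|\theta)}+O(r)\big)^n,
\]
uniformly in $\theta$. Since $d_S\le\bar d$, this proves (P2). The consistency argument involves finitely many averages, so Chernoff's bound gives (P3).

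\paragraph{Verification for Theorem~\ref{th:registers}(ii).} Choose $f_k=\ell_{\theta_k}-\ell_{\theta_-}$, $k\le m^\star$, forming a basis of the log-likelihood ratios modulo constants. Take $\psi(x,s)=f(x)-s$, so that $S_n$ is the average of $f$ and $s_\mu=\E_\mu f$. Then
\[
\ell_\mu-\ell_\theta=\ip{\eta(\mu,\theta)}{f-s_\mu}+d(\mu\|\theta).
\]
The coefficient $\eta$ is continuous, hence bounded, because it is determined by the values of the left side at $m^\star+1$ fixed points. So $d_S=d$ by \eqref{eq:identity}, and (P2) follows by a change of measure. If $s_\mu=s_\theta$, taking expectations under $\P_\theta$ gives $d(\mu\|\theta)+d(\theta\|\mu)=0$, so $\mu=\theta$. The bound $|f|\le CG$ gives continuity of $s_\mu$ and (P3).

The algorithm needs only the counts, a seed, and the running sums of the tame function $f$. It is therefore decoupled with $m^\star$ registers. \qed

\section{Proof of Proposition~\ref{prop:plugin}}\label{app:plugin}

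Assume $\mu>\theta$; the other case is symmetric. Choose $c'>1$ with $c'\,\KL(\Q\|\P_\theta)<c\,d(\mu\|\theta)$. Then choose a small $h>0$ and a large integer $M$ such that $\theta+2h<\min\{\mu,\E_\Q X\}$ and
\[
c''\triangleq\frac{c'}{d(\mu\|\theta)}\min_{x\in\Theta}\big\{d(\mu\|x)+M\,d(\theta+h\|x)\big\}>1.
\]
Take the instance $(\theta,\theta+h)$, in which arm $2$ is best. With $n\triangleq\lceil c'L/d(\mu\|\theta)\rceil$, pull arm $2$ exactly $Mn$ times and then pull arm $1$.

Suppose first that the rewards of arm $1$ are drawn from $\Q$. Its sample mean converges almost surely to $\E_\Q X$. Its MLE converges to $\mu$, by strict concavity. Both estimates of arm $2$ converge to $\theta+h$. So the following statements hold with probability tending to one.
\begin{itemize}
\item While $T_t(1)\le\sqrt L$, the statistic in \eqref{eq:plugin} is at most $\bar d\sqrt L$, and the rule does not stop.
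\item Afterwards arm $1$ leads in both estimates, so any stop outputs arm $1$.
\item When $T_t(1)=n$, the statistic is $(c''+o(1))L$. This exceeds the upper bound in \eqref{eq:thr} if $\zeta$ is small.
\end{itemize}
Thus the rule outputs arm $1$ within $n$ pulls of that arm. By the law of large numbers for $\log(d\Q/d\P_\theta)$, this event has probability at least $e^{-n(\KL(\Q\|\P_\theta)+o(1))}\ge\delta^c$ under the true instance.

It remains to find $\Q$ when $m^\star>1$. Fix an interior $\mu$. For some interior $\theta$, the function $\ell_\mu-\ell_\theta$ is not in the span of $1$ and $\partial_\theta\ell(\cdot,\mu)$; otherwise $m^\star=1$ by continuity. By the Hahn--Banach theorem in $L^1(\P_\mu)$, there is a bounded $g$ orthogonal to this span with $\E_\mu[g(\ell_\mu-\ell_\theta)]<0$. For small $u>0$, the law $\Q=(1+ug)\P_\mu$ has mean $\mu+O(u)$, satisfies the score condition, and has
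\[
\KL(\Q\|\P_\theta)=d(\mu\|\theta)+u\,\E_\mu[g(\ell_\mu-\ell_\theta)]+O(u^2)<d(\mu\|\theta).
\]
This completes the proof. \qed

\section{Proofs of Theorems~\ref{th:pac} and~\ref{th:opt}}\label{app:ocb}

Run OCB without stopping. The trajectory does not depend on $\delta$. Let $\sigma=\sigma(t)$ be the last round up to $t$ with a reset.

\subsection{Error Probability}

Suppose that \eqref{eq:stop} holds at time $t$ with $a\triangleq a_t\ne a^\star$. During rounds $\sigma,\dots,t$, the point $u_s=(x_{a^\star},y_{a^\star})$ follows projected gradient ascent on the concave functions
\[
f_s(x,y)\triangleq\one\{A_s=a\}\ell(X_s,x)+\one\{A_s=a^\star\}\ell(X_s,y).
\]
As in \cite{Z}, for every $u\in\mathcal T$,
\[
f_s(u)-f_s(u_s)\le\frac{\sqrt s}2\big(|u_s-u|^2-|u_{s+1}-u|^2\big)+\frac{G(X_s)^2}{2\sqrt s}.
\]
The squared diameter of $\mathcal T$ is $2|\Theta|^2$. Summation by parts gives $\sum_{s=\sigma}^t(f_s(u)-f_s(u_s))\le C_t$. The true pair $u=(\mu_a,\mu_{a^\star})$ lies in $\mathcal T$. Therefore
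\[
\sum_{s=\sigma}^t\one\{A_s\in\{a_\sigma,a^\star\}\}\Big(\ell\big(X_s,\bar\mu_{s-1}(A_s)\big)-\ell(X_s,\mu_{A_s})\Big)\ge E_{a^\star}-C_t\ge\log\frac{\sigma(\sigma+1)}\delta.
\]
For each deterministic $\sigma$, the exponential of the left side is a nonnegative martingale in $t$ with mean one. By Ville's inequality and a union bound, the probability of a wrong output is at most $\sum_\sigma\delta/(\sigma(\sigma+1))=\delta$. We show next that $\E_\nu\tau<\infty$, which completes the proof of Theorem~\ref{th:pac}.

\subsection{Sample Complexity}

Below, $C$ denotes constants that depend only on the family and the instance.

\paragraph{Regret matching.} Suppose that vectors $r_s$ with partial sums $\mathbf R_s$ satisfy $\ip{(\mathbf R_{s-1})_+}{r_s}=0$. Then $|(\mathbf R_s)_+|^2\le|(\mathbf R_{s-1})_++r_s|^2=|(\mathbf R_{s-1})_+|^2+|r_s|^2$, as in \cite{HM}. Between resets, this applies to the vectors $(\bar E-E_j)_j$ and $(R_i)_i$. Since $|Y_s(j)|\le|\Theta|G(X_s)$ and $w_s(i)\ge\gamma_s/K$, after round $t$ we have
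\begin{equation}\label{eq:rm}
\max\Big\{\bar E-\min_jE_j,\ \max_iR_i\Big\}\le Ct^{1/10}\Big(\sum_{s\le t}G(X_s)^2\Big)^{1/2}.
\end{equation}

\paragraph{Growth of the benchmark.} Let $w^\star$ attain $\Gamma(\nu)$. Define the predictable vector
\[
g_s(i)\triangleq\sum_jq_s(j)\,d\big(\mu_i\|\lambda_s^j(i)\big)-d\big(\mu_i\|\bar\mu_{s-1}(i)\big)\in[-\bar d,\bar d].
\]
Given the past, $\hat g_s$ has mean $g_s$ and $Z_s$ has mean $\ip{w_s}{g_s}$. If $a_s=a^\star$, every $\lambda_s^j$ lies in $\alt(a^\star)$, and so
\begin{equation}\label{eq:drift}
\ip{w^\star}{g_s}\ge\Gamma(\nu)-\max_id\big(\mu_i\|\bar\mu_{s-1}(i)\big).
\end{equation}
Let $M_t\triangleq\sum_{s\le t}\xi_s$ be the martingale with increments
\[
\xi_s\triangleq Z_s-\ip{w_s}{g_s}+\ip{w^\star-p_s}{\hat g_s-g_s}.
\]
Rearranging gives $Z_s=\ip{w^\star}{g_s}+\ip{w_s-p_s}{g_s}+\xi_s-\ip{w^\star-p_s}{\hat g_s}$. Summed over $s=\sigma,\dots,t$, the last inner product equals $\ip{w^\star}R$. Hence
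\begin{equation}\label{eq:bench}
\bar E\ge\sum_{s=\sigma}^t\ip{w^\star}{g_s}-2\bar d\sum_{s\le t}\gamma_s-2\max_{s\le t}|M_s|-\max_iR_i.
\end{equation}

\paragraph{Concentration.} Fix a small $\epsilon>0$. Each of the following events fails with a probability that is summable in $t$.
\begin{enumerate}
\item[(a)] For all $s>\epsilon t$, we have $a_s=a^\star$ and $\max_id(\mu_i\|\bar\mu_{s-1}(i))\le\epsilon$. This follows from Lemma~\ref{lem:explore}.
\item[(b)] $\max_{s\le t}|M_s|\le\epsilon t$. Indeed, $|\xi_s|\le Cs^{1/10}(1+G(X_s))$. The Burkholder--Davis--Gundy inequality gives $\E\max_{s\le t}|M_s|^3\le Ct^{9/5}$, so the failure probability is $O(t^{-6/5})$.
\item[(c)] $\sum_{s\le t}G(X_s)^2\le\epsilon^2t^{9/5}$. The moment of order $3/2$ of the sum is at most $Ct^{3/2}$, so the failure probability is $O(t^{-6/5})$.
\item[(d)] $C_t\le\epsilon t$. The compensator of $\sum_{s\le t}G(X_s)^2/\sqrt s$ is $O(\sqrt t)$. By Burkholder's inequality, its martingale part has moment of order $3/2$ at most $C\sum_{s\le t}s^{-3/4}=O(t^{1/4})$. The failure probability is $O(t^{-5/4})$.
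\end{enumerate}
When all four events hold, $\sigma\le\epsilon t+1$. For $t\ge t_0(\epsilon)$, the bounds \eqref{eq:rm}--\eqref{eq:bench} then give
\[
\min_jE_j-C_t-\log(t(t+1))\ge t(\Gamma(\nu)-C\epsilon).
\]
So $\tau\le t$ whenever also $t(\Gamma(\nu)-C\epsilon)\ge L$. Summing the failure probabilities, we obtain
\[
\E_\nu\tau\le\frac L{\Gamma(\nu)-C\epsilon}+O_\epsilon(1),
\]
where the last term does not depend on $\delta$. Let $\delta\to0$ and then $\epsilon\to0$. Together with \eqref{eq:kcg}, this proves Theorem~\ref{th:opt}. \qed

\end{document}
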